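\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\def\Q{\mathcal Q}
\def\K{\mathcal K}
\def\F{\mathcal F}
\def\J{\mathcal J}
\def\Pc{\mathcal P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\fs{\mathfrak s}
\def\dd{\mathrm d}
\def\e{\mathrm e}
\def\ii{\mathrm i}
\def\la{\lambda_A}
\def\lb{\lambda_B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{The Optimal Conditional Entropy Power Inequality for Fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

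\begin{abstract}
We consider two fermion systems of $n$ modes which are conditionally independent given a finite fermionic memory, in an arbitrary even state, and which meet at a beam splitter of transmissivity $\lambda$. For all prescribed conditional entropies of the inputs we determine the infimum of the conditional entropy of the output. Per mode, it is the value of a convex program that does not depend on $n$, and Gaussian states approach it. If the input entropies per mode stay away from the extreme values $\pm\ln2$ and differ by $\Delta\to0$, the infimum exceeds their weighted mean by $(1+o(1))\lambda(1-\lambda)\Delta^2/(2\ln(1/\Delta))$. This is the bosonic gain divided by $\ln(1/\Delta)$. Hence the fermionic entropy power inequality of Aza and Barbosa has no conditional version with any positive exponent, even for Gaussian states.

\medskip
\noindent\textbf{Keywords:} Entropy Power, Quantum Memory, Fermionic Gaussian States, Stam Inequality.

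\medskip
\noindent\textbf{AMS Subject Classification:} 81P45, 94A17, 46L53
\end{abstract}

\tableofcontents

\begin{notation}
All algebras are finite--dimensional, and $\tr$ is the normalized trace. We write $\{X,Y\}\doteq XY+YX$ and $x_+\doteq\max(x,0)$. The transmissivity is $\lambda\in(0,1)$, and $\la\doteq\lambda$, $\lb\doteq1-\lambda$. The inputs have $n\ge1$ modes each, and $N\doteq2n$.
\end{notation}

\section{Introduction}

Shannon's entropy power inequality (EPI) \cite{Sha48} bounds the entropy of a sum of independent random vectors from below. Its classical proof, due to Stam \cite{Sta59} and Blachman \cite{Bla65}, combines de Bruijn's identity with an inequality for the Fisher information. In applications one often has to condition on side information. For a classical memory this costs nothing, since one can fix its value and average afterwards. A quantum memory has no value to fix, and the conditional inequality becomes a separate problem. For sums of bits this problem is studied in \cite{HR18}.

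For bosons it has been solved. Let $C$ be the output of a beam splitter with $n$--mode inputs $A$ and $B$. The EPI for independent inputs was proved in \cite{KS14,DMG14}, and a proof of the stronger entropy photon--number inequality is given in the recent preprint \cite{OAI26}. K\"onig \cite{Koe15} introduced a memory $M$ and proved the linear conditional inequality for Gaussian states. De Palma and Trevisan \cite{DT18} then showed that, for inputs of finite energy with $S(M)<\infty$ and $I(A:B|M)=0$,
\begin{equation}\label{eq:bos}
\e^{s(C|M)}\ge\la\e^{s(A|M)}+\lb\e^{s(B|M)},
\end{equation}
where $s(\cdot|M)\doteq S(\cdot|M)/n$. They also showed that Gaussian states approach equality for all values of the input entropies. If these values differ by a small $\Delta$, the optimal gain over their weighted mean is therefore $(1+o(1))\la\lb\Delta^2/2$.

For fermions, Aza and Barbosa \cite{AB20} obtained \eqref{eq:bos} for independent Gaussian inputs and no memory (see Remark \ref{rem:AB}). The fermionic beam splitter has since been used to measure non--Gaussianity \cite{LB24,CSG25}, and Lyu and Bu proved that self--convolution does not decrease the entropy of an even state \cite[Theorem 5]{LB24}. We know of no earlier fermionic EPI with a quantum memory. The analogy with bosons drawn in \cite{AB20} suggests that \eqref{eq:bos} should persist, perhaps with a smaller exponent.

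\bigskip
We show that it does not, and we find the inequality that takes its place. The results concern even states with $I(A:B|M)=0$, where $M$ is a fermion system of arbitrary finite size. Theorem \ref{thm:main} identifies the infimum of $s(C|M)$ at given $s(A|M)=a$ and $s(B|M)=b$. The part of the entropy power is played by a \emph{function} $F$ on $[0,1)$, to which one assigns the entropy
\[
\fs(F)=\ln2+\int_0^1\ln F(z)\,\frac{\dd z}{z^2}.
\]
On the extremal Gaussian states the beam splitter takes convex combinations of these functions. Theorem \ref{thm:log} evaluates the optimal gain when $|b|$ stays below $\ln2$ and $\Delta=|a-b|\to0$. It equals
\[
\frac{\la\lb\,\Delta^2}{2\left(\ln\frac1\Delta+\ln\ln\frac1\Delta+O(1)\right)}.
\]
Corollary \ref{cor:no} concludes that the exponential in \eqref{eq:bos} can be replaced by a continuous nondecreasing function only if that function is concave.

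The proof follows the plan of Stam and Blachman, with a different flow. At each step we mix into each input a small amount of a Gaussian state which brings its own memory and which is matched to the current Fisher information of that input. To leading order the input entropies do not move and the output entropy can only fall. In the end only Gaussian states are left. The matching involves a one--parameter family of Fisher informations built from the modular operator.

Several ingredients come from elsewhere. Our Stam inequality rests on the variational argument behind Petz's monotone metrics \cite{Pet96} and on his equality condition for the relative entropy \cite{Pet86}. The averaging of the functions $F$ is the linearization of Boolean convolution \cite{SW97}, for which Stam inequalities are studied in \cite{CP26}. We use a special case of the exponential representation of Pick functions \cite{AD56}, and comparison estimates of the kind used in \cite{GR22}. The modular group of the memory also appears in the bosonic conditional Kac--Bernstein theorem of \cite{HZH26}.

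The paper has the following parts.
\begin{itemize}
\item Section \ref{sec:frame} introduces the algebras, the Gaussian states and the Fisher informations.
\item Section \ref{sec:main} states the results and derives them from the lemmata.
\item Section \ref{sec:tech} proves the lemmata, among them the Stam inequality and the de Bruijn identity with memory.
\item Appendix \ref{app} collects the facts on relative entropy that we use.
\end{itemize}

\section{Mathematical Framework}\label{sec:frame}

\subsection{Clifford algebras and beam splitters}

A \emph{system} $X$ is a finite family of Majorana operators, that is, of anticommuting self--adjoint unitaries. It generates the Clifford $C^*$--algebra $\Q_X$. Generators of disjoint systems anticommute, and $XY$ denotes the union of $X$ and $Y$. An element is \emph{even} (\emph{odd}) if it is a combination of monomials of even (odd) degree. For disjoint $X$ and $Y$, even elements of $\Q_X$ commute with $\Q_Y$, and odd elements of $\Q_X$ anticommute with odd elements of $\Q_Y$.

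The trace $\tr$ vanishes on nonempty products of distinct generators. The trace--preserving conditional expectation $\E_Y$ onto $\Q_Y$ deletes the monomials that contain a generator outside $Y$. For a generator $R_j$ we write $\E_j$ for the map deleting the monomials that contain $R_j$. If $Z$ is even, then
\begin{equation}\label{eq:Ej}
\E_jZ=\tfrac12(Z+R_jZR_j).
\end{equation}

Let $A=(R^A_j)_{j=1}^N$ and $B=(R^B_j)_{j=1}^N$ be disjoint. For real $\alpha,\beta$ with $\alpha^2+\beta^2=1$, let $\alpha A+\beta B$ be the system with generators $\alpha R^A_j+\beta R^B_j$. The outputs of the \emph{beam splitter} are
\[
C\doteq\sqrt{\la}\,A+\sqrt{\lb}\,B,\qquad D\doteq-\sqrt{\lb}\,A+\sqrt{\la}\,B.
\]
For $r\in[0,1]$, the noise operator
\begin{equation}\label{eq:Pr}
\Pc^A_r\doteq\prod_{j=1}^N\bigl(r\,\mathrm{id}+(1-r)\E_j\bigr)
\end{equation}
multiplies a monomial of degree $k$ in the generators of $A$ by $r^k$. Orthogonal changes of generators preserve the degree, so $\Pc^A_r\Pc^B_r=\Pc^C_r\Pc^D_r$.

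\subsection{States on Clifford algebras}

A \emph{state} is an even element $\rho\ge0$ with $\tr\rho=1$. Its marginals are $\rho_X\doteq\E_X\rho$. Two systems are \emph{independent} if their joint state is the product of their marginals. The von Neumann entropy is
\[
S(X)\doteq\tfrac12|X|\ln2-\tr(\rho_X\ln\rho_X),
\]
where $|X|$ is the number of generators. We put
\[
s(A|M)\doteq\frac{S(AM)-S(M)}n,\qquad I(A:B|M)\doteq S(AM)+S(BM)-S(ABM)-S(M).
\]
By \eqref{eq:Ej}, $\rho_{AM}\le2^N\rho_M$, and hence $s(A|M)\in[-\ln2,\ln2]$.

If $B$ is independent of $AM$ and $\rho_B=1$, the state of $(rA+\sqrt{1-r^2}B)M$ is $\Pc_r^A\rho_{AM}$, once the new generators are renamed $R_j^A$. For $r\in(0,1)$ we call $\rho_{AM}$ \emph{$r$--regular} if $\rho_{AM}=\Pc^A_r\tilde\rho$ for some invertible state $\tilde\rho$ of $AM$.

A state is \emph{Gaussian} if its moments obey Wick's rule. We recall the standard facts \cite{Bra05}. Gaussian states correspond one--to--one to the real antisymmetric matrices $\Gamma$ with $\|\Gamma\|\le1$, through $\Gamma_{jk}=\tr(\rho\,\ii R_jR_k)$ for $j\ne k$. The state is invertible if and only if $\|\Gamma\|<1$. If $\pm x_1,\pm x_2,\dots$ are the nonzero eigenvalues of $\ii\Gamma$, then $\tr(\rho\ln\rho)=\sum_k\phi(x_k)$, where
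\begin{equation}\label{eq:phi}
\phi(x)\doteq\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=-\frac12\int_0^1\ln(1-z^2x^2)\frac{\dd z}{z^2}.
\end{equation}
The two expressions agree because both equal $\sum_{k\ge1}x^{2k}/(2k(2k-1))$.

\begin{definition}[Gaussian $F$--states]\label{def:F}
Let $\F$ be the convex set of functions
\[
F(z)=1-\sum_{l}\frac{c_lz^2}{1-z^2y_l^2},\qquad z\in[0,1],
\]
given by a finite list of pairs $c_l\ge0$, $y_l\in[0,1)$, and such that $F(1)\ge0$. Given such a list, take one Majorana operator $E_j$ and memory operators $U_{jl},V_{jl}$. Let $\gamma_j$ be their Gaussian state in which $\ii U_{jl}V_{jl}$ has mean $y_l$, $\ii E_jU_{jl}$ has mean $\sqrt{c_l}$, and all other pairs are uncorrelated. The product $\gamma_1\cdots\gamma_N$ is called a \emph{Gaussian $F$--state} of $E=(E_j)_{j=1}^N$ with memory $L=(U_{jl},V_{jl})_{j,l}$.
\end{definition}

Lemma \ref{lem:gauss} shows that these states exist. Pairs with $c_l=0$ describe memory modes that are independent of everything else.

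\begin{definition}[Fisher informations]\label{def:J}
Let $\rho_{AM}=\sum_ap_aP_a$ be the spectral decomposition of an invertible state. Put $t_{ab}\doteq(p_a-p_b)/(p_a+p_b)$ and
\[
\mu_j\doteq\sum_{a,b}\frac{p_a+p_b}2\tr(P_aR^A_jP_bR^A_j)\,\delta_{t_{ab}},\qquad\mu\doteq\frac1N\sum_{j=1}^N\mu_j.
\]
These are symmetric probability measures on $(-1,1)$. For $z\in[0,1]$ define
\[
\J_z(A|M)\doteq\int\frac{\dd\mu(t)}{1-zt}=\int\frac{\dd\mu(t)}{1-z^2t^2},\qquad F_{A|M}(z)\doteq\frac1{\J_z(A|M)}.
\]
\end{definition}

\section{Main results}\label{sec:main}

Let $\Xi$ be the set of measurable functions $\xi\colon[0,1]\to[0,1]$. For $\xi\in\Xi$ put
\[
F_\xi(z)\doteq\exp\left(-\int_0^1\frac{2z^2y}{1-z^2y^2}\,\xi(y)\,\dd y\right),\qquad z\in[0,1),
\]
so that $1-z^2\le F_\xi(z)\le1$. For any measurable $F$ obeying these two bounds let
\[
\fs(F)\doteq\ln2+\int_0^1\ln F(z)\,\frac{\dd z}{z^2}\in[-\ln2,\ln2].
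\]
By dominated convergence, $\fs$ is continuous along pointwise convergent sequences of such functions. By Fubini's theorem,
\begin{equation}\label{eq:lin}
\fs(F_\xi)=\ln2-2\int_0^1\xi(y)\artanh y\,\dd y.
\end{equation}
For $a,b\in[-\ln2,\ln2]$ we define
\begin{equation}\label{eq:Sigma}
\Sigma_\lambda(a,b)\doteq\min\bigl\{\fs(\la F_\xi+\lb F_{\xi'})\colon\ \xi,\xi'\in\Xi,\ \fs(F_\xi)=a,\ \fs(F_{\xi'})=b\bigr\}.
\end{equation}
The constraints can be met by constant functions. The set $\Xi$ is sequentially weak$^*$ compact, and $\xi\mapsto F_\xi(z)$ is weak$^*$ continuous. Hence the minimum exists and $\Sigma_\lambda$ is lower semicontinuous. The constraints are linear by \eqref{eq:lin}, and \eqref{eq:psi} below shows that the objective is convex.

\begin{theorem}[Conditional Fermionic Entropy Power Inequality]\label{thm:main}
Let $n\ge1$ and $\lambda\in(0,1)$.
\begin{enumerate}
\item For every finite fermion system $M$ and every even state of $ABM$ with $I(A:B|M)=0$,
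\[
s(C|M)\ge\Sigma_\lambda\bigl(s(A|M),s(B|M)\bigr).
\]
\item For all $a,b\in[-\ln2,\ln2]$ and $\varepsilon>0$ there are a finite memory $M=LL'$ and a Gaussian product state $\rho_{AL}\rho_{BL'}$ with
\[
s(A|M)=a,\qquad s(B|M)=b,\qquad s(C|M)\le\Sigma_\lambda(a,b)+\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For Part 2, let $\xi,\xi'$ be minimizers in \eqref{eq:Sigma}. Lemma \ref{lem:class} gives $F_k,F_k'\in\F$ with $\fs(F_k)=a$ and $\fs(F_k')=b$ which converge pointwise to $F_\xi$ and $F_{\xi'}$. Take the product of a Gaussian $F_k$--state and a Gaussian $F'_k$--state. By Lemma \ref{lem:gauss}, the input entropies are $a$ and $b$, and $s(C|M)=\fs(\la F_k+\lb F'_k)\to\Sigma_\lambda(a,b)$.

We prove Part 1 in four steps.
\begin{enumerate}
\item[i.] \emph{Reduction to regular states.} Let $e$ be the support projection of $\rho_M$. It is even, and $\rho=e\rho e$ because $\rho\le4^N\rho_M$. If $e\ne1$, replace $\rho$ by $(1-\varepsilon)\rho+\varepsilon(1-e)/\tr(1-e)$. For each $X\supseteq M$ the marginals of the two summands have orthogonal supports. So $\tr(\rho_X\ln\rho_X)$ is multiplied by $1-\varepsilon$ and shifted by a constant independent of $X$, and $I(A:B|M)$ is still zero. Now $\rho_M$ is invertible.

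Next apply $\Pc^A_r\Pc^B_r$ twice, with $0<r<1$. By \eqref{eq:Pr}, the first application makes $\rho$ invertible. The second makes $\rho_{AM}$, $\rho_{BM}$ and $\rho_{CM}$ $r$--regular. Both preserve $I(A:B|M)=0$, by Lemma \ref{lem:markov}. The modified states tend to the original one as $\varepsilon\to0$ and $r\to1$. Since $\Sigma_\lambda$ is lower semicontinuous, it suffices to treat them. From now on $r$ is fixed, and the constants in $O(\cdot)$ depend only on $n$ and $r$.

\item[ii.] \emph{The flow.} Fix a small $\theta>0$ and put $A_0=A$, $B_0=B$, $M_0=M$. Given $A_k,B_k,M_k$, let
\[
F_k\doteq F_{A_k|M_k},\qquad F_k'\doteq F_{B_k|M_k}.
\]
These belong to $\F$ by Lemma \ref{lem:class}. Adjoin a Gaussian $F_k$--state of $E_kL_k$ and a Gaussian $F_k'$--state of $E_k'L_k'$, independent of each other and of all earlier systems. (Here $E_k$ and $E_k'$ denote systems of $N$ generators.) Set
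\[
A_{k+1}\doteq\cos\theta\,A_k+\sin\theta\,E_k,\quad B_{k+1}\doteq\cos\theta\,B_k+\sin\theta\,E_k',\quad M_{k+1}\doteq M_kL_kL_k'.
\]
The outputs $C_k\doteq\sqrt{\la}A_k+\sqrt{\lb}B_k$ then satisfy
\[
C_{k+1}=\cos\theta\,C_k+\sin\theta\,\bigl(\sqrt{\la}E_k+\sqrt{\lb}E_k'\bigr).
\]
By Lemma \ref{lem:gauss}, the system in brackets, with memory $L_kL_k'$, is in a Gaussian $(\la F_k+\lb F_k')$--state. By induction and Lemmata \ref{lem:markov} and \ref{lem:reg}, the following hold for every $k$. The state of $A_kB_kM_k$ is invertible and $I(A_k:B_k|M_k)=0$. The states of $A_kM_k$, $B_kM_k$ and $C_kM_k$ are $r$--regular. Finally, $F_k(1)$ and $F_k'(1)$ exceed $1-r^2$.

\item[iii.] \emph{One step.} Apply the de Bruijn identity, Lemma \ref{lem:bruijn}. For the inputs its integrand vanishes, by the choice of $F_k$ and $F'_k$. Thus
\[
s(A_{k+1}|M_{k+1})=s(A_k|M_k)+O(\theta^3),
\]
and likewise for $B$. For the output,
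\[
s(C_{k+1}|M_{k+1})=s(C_k|M_k)+\theta^2\int_0^1\left(\frac{\la F_k+\lb F_k'}{F_{C_k|M_k}}-1\right)\frac{\dd z}{z^2}+O(\theta^3).
\]
This integral is nonpositive by the Stam inequality, Lemma \ref{lem:stam}.

\item[iv.] \emph{The end of the flow.} Let $m\doteq\lceil\theta^{-5/2}\rceil$ and $\eta\doteq\cos^m\theta$. Both $m\theta^3$ and $\eta$ tend to zero with $\theta$. We have
\[
A_m=\eta A+\sqrt{1-\eta^2}\,\bar E,\qquad\bar E\doteq\sum_{k<m}\sqrt{q_k}\,E_k,\qquad q_k\doteq\frac{\sin^2\theta\,\cos^{2(m-1-k)}\theta}{1-\eta^2},
\]
and $\sum_kq_k=1$. Together with all the adjoined memories, $\bar E$ is in a Gaussian $\bar F$--state, where $\bar F\doteq\sum_kq_kF_k$. This state is $r$--regular and independent of $AM$. Apply Part 1 of Lemma \ref{lem:bruijn} with $\bar E$ as the regular system. With Lemma \ref{lem:gauss} this gives $s(A_m|M_m)=\fs(\bar F)+O(\eta)$. In the same way, with $\bar F'\doteq\sum_kq_kF_k'$,
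\[
s(B_m|M_m)=\fs(\bar F')+O(\eta),\qquad s(C_m|M_m)=\fs(\la\bar F+\lb\bar F')+O(\eta).
\]
\end{enumerate}
Summing iii.\ over $k<m$ and using iv., we find as $\theta\to0$ that
\[
\fs(\bar F)\to s(A|M),\qquad\fs(\bar F')\to s(B|M),\qquad s(C|M)\ge\fs(\la\bar F+\lb\bar F')-o(1).
\]
By Lemma \ref{lem:class}, $\bar F$ and $\bar F'$ are of the form $F_\xi$. So $\fs(\la\bar F+\lb\bar F')\ge\Sigma_\lambda(\fs(\bar F),\fs(\bar F'))$, and lower semicontinuity completes the proof.
\end{proof}

We now estimate the optimal gain
\[
\delta_\lambda(a,b)\doteq\Sigma_\lambda(a,b)-\la a-\lb b.
\]

\begin{theorem}[Size of the optimal gain]\label{thm:log}
Let $a,b\in[-\ln2,\ln2]$ and $\Delta\doteq|a-b|$.
\begin{enumerate}
\item For every $\tau>0$,
\begin{equation}\label{eq:low}
\delta_\lambda(a,b)\ge\frac{\la\lb}2\,\frac{(\Delta-\pi/\sinh\tau)_+^2}{\tau+2\Delta}.
\end{equation}
In particular, $\delta_\lambda(a,b)\ge\la\lb\Delta^2/(8\ln(25/\Delta))$ whenever $\Delta>0$.
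\item Fix $b_0<\ln2$. As $\Delta\to0^+$, uniformly in $|b|\le b_0$ and $\lambda\in(0,1)$,
\[
\delta_\lambda(a,b)=\frac{\la\lb\,\Delta^2}{2\left(\ln\frac1\Delta+\ln\ln\frac1\Delta+O(1)\right)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Substitute $z=\tanh x$ and $y=\tanh w$, so that $\dd z/z^2$ becomes $\dd m(x)\doteq\dd x/\sinh^2x$ on $(0,\infty)$. For $\xi,\xi'\in\Xi$,
\[
g(x)\doteq\ln\frac{F_\xi(\tanh x)}{F_{\xi'}(\tanh x)}=\int_0^\infty K(x,w)\,(\xi'-\xi)(\tanh w)\,\dd w,
\]
where $K(x,w)\doteq2\sinh^2x\tanh w/(\cosh(x+w)\cosh(x-w))$. The kernel $K$ is nonnegative and integrable against $\dd w\,\dd m(x)$. The addition formulas give two further expressions for it:
\begin{equation}\label{eq:K}
K(x,w)=\frac{\sinh^2x}{\cosh^2w}\int_{-w}^w\frac{\dd u}{\cosh^2(x+u)}=2\tanh w-\tanh(w+x)-\tanh(w-x).
\end{equation}
If $\fs(F_\xi)=a$ and $\fs(F_{\xi'})=b$, then
\begin{equation}\label{eq:psi}
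a-b=\int g\,\dd m,\qquad\fs(\la F_\xi+\lb F_{\xi'})-\la a-\lb b=\int\psi(g)\,\dd m,
\end{equation}
with the convex function $\psi(g)\doteq\ln(\la\e^g+\lb)-\la g\ge0$.

Put $\Omega\doteq2\tau/\pi$ and $q(x)\doteq1-\cos\Omega x$, and recall that $\int_\R\cos(\Omega u)\cosh^{-2}u\,\dd u=\pi\Omega/\sinh\tau$. The first expression in \eqref{eq:K} gives the first identity below. The second expression gives the second identity, after an integration by parts.
\begin{equation}\label{eq:four}
\int K(x,w)\cos(\Omega x)\,\dd m(x)=\frac{\pi\sin\Omega w}{\sinh\tau\,\cosh^2w},\qquad\int_0^\infty K(x,w)\sin(\Omega w)\,\dd w=\frac{\pi\,q(x)}{\sinh\tau}.
\end{equation}
Moreover, $\int_0^\infty q\,x^{-2}\dd x=\int_0^\infty q^2x^{-2}\dd x=\tau$ and $\int_0^\infty(x^{-2}-\sinh^{-2}x)\,\dd x=1$. Since $0\le q\le2$,
\begin{equation}\label{eq:q}
\tau-2\le\int q\,\dd m\le\tau,\qquad\int q^2\,\dd m\le\tau.
\end{equation}

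\emph{Lower bound.} Let $|u|<1$ and $p\doteq\la+\la\lb u$. Jensen's inequality gives $\ln(\la\e^g+\lb)\ge pg-d(p)$, where
\[
d(p)\doteq p\ln\frac p{\la}+(1-p)\ln\frac{1-p}{\lb}.
\]
The function $d$ and its derivative vanish at $\la$. Between $\la$ and $p$, its second derivative is at most $1/(\la\lb(1-|u|))$. Hence
\begin{equation}\label{eq:dual}
\psi(g)\ge\la\lb\left(ug-\frac{u^2}{2(1-|u|)}\right).
\end{equation}
Since $|\xi-\xi'|\le1$, the first identity in \eqref{eq:four} shows that $|\int g\cos(\Omega x)\,\dd m|\le\pi/\sinh\tau$. Therefore
\[
\Bigl|\int gq\,\dd m\Bigr|\ge\Delta'\doteq(\Delta-\pi/\sinh\tau)_+.
\]
Take $u=\pm vq(x)$ in \eqref{eq:dual}, with $0\le v<1/2$ and the sign of $\int gq\,\dd m$. Integrating and using \eqref{eq:q},
\[
\int\psi(g)\,\dd m\ge\la\lb\left(v\Delta'-\frac{v^2\tau}{2(1-2v)}\right).
\]
For $v=\Delta'/(\tau+2\Delta')$ the bracket equals $\Delta'^2/(2(\tau+2\Delta'))$, which proves \eqref{eq:low}.

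For $\tau=\ln(25/\Delta)$, the bound $\Delta\le2\ln2$ gives $2\Delta\le\tau$ and $\pi/\sinh\tau\le0.26\Delta$. This yields the second assertion of Part 1. For $\tau=\ell+\ln\ell$ with $\ell\doteq\ln(1/\Delta)$, we have $\pi/\sinh\tau=O(\Delta/\ell)$. This yields the lower bound in Part 2.

\emph{Upper bound.} Let $\xi'$ be the constant $\xi_0\doteq\frac12(1-b/\ln2)$, so that $\fs(F_{\xi'})=b$. Put $\eta\doteq\frac12(1-b_0/\ln2)$, so that $\eta\le\xi_0\le1-\eta$. Choose
\[
\tau\doteq\ell+\ln\ell+\ln\eta,\qquad v\doteq\frac{a-b}{\int q\,\dd m},\qquad\xi(\tanh w)\doteq\xi_0-\frac{v\sinh\tau}\pi\,\sin\Omega w.
\]
For small $\Delta$, \eqref{eq:q} gives $|v|\le\Delta/(\tau-2)$. The amplitude of the sine is then at most $\eta\ell/(2\pi(\tau-2))\le\eta$, so $\xi\in\Xi$. The second identity in \eqref{eq:four} gives $g=vq$, and hence $\fs(F_\xi)=a$.

Since $\psi(0)=\psi'(0)=0$ and $\psi''(g)\le\la\lb\e^{|g|}$, we have $\psi(g)\le\frac12\la\lb g^2\e^{|g|}$. By \eqref{eq:psi} and \eqref{eq:q},
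\[
\delta_\lambda(a,b)\le\frac{\la\lb}2\,v^2\tau\,\e^{2|v|}\le\frac{\la\lb\Delta^2}2\,\frac{\tau\,\e^{2|v|}}{(\tau-2)^2}=\frac{\la\lb\Delta^2}{2(\tau+O(1))}.\qedhere
\]
\end{proof}

\begin{corollary}[No conditional entropy power]\label{cor:no}
Fix $n\ge1$ and $\lambda\in(0,1)$, and let $f$ be continuous and nondecreasing on $[-\ln2,\ln2]$. If $f$ is concave, then
\begin{equation}\label{eq:f}
f\bigl(s(C|M)\bigr)\ge\la f\bigl(s(A|M)\bigr)+\lb f\bigl(s(B|M)\bigr)
\end{equation}
for all even states with $I(A:B|M)=0$. If $f$ is not concave, then some Gaussian product state $\rho_{AL}\rho_{BL'}$, with finite memory $M=LL'$, violates \eqref{eq:f}. In particular, \eqref{eq:f} fails for $f(s)=\e^{\kappa s}$ with any $\kappa>0$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main} and $\delta_\lambda\ge0$.

If $f$ is not concave, it falls below one of its chords $h$ somewhere on an interval $[u,u']$. For small $\varepsilon>0$, the function $f(x)-h(x)-\varepsilon(x-u)(x-u')$ then attains its minimum over $[u,u']$ at an interior point $c$. So there is a quadratic polynomial $p$ with leading coefficient $\varepsilon$ such that $p\le f$ near $c$ and $p(c)=f(c)$.

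Choose $a,b$ with $a-b=\Delta$ and $\la a+\lb b=c-\Delta^2/\ln(1/\Delta)$. For small $\Delta$, Theorem \ref{thm:log} gives $\Sigma_\lambda(a,b)<c$. By Theorem \ref{thm:main}, some Gaussian product state has input entropies $a,b$ and $s(C|M)\le c$. For this state the left side of \eqref{eq:f} is at most $f(c)$. The right side is at least
\[
\la p(a)+\lb p(b)=f(c)+\varepsilon\la\lb\Delta^2-O\bigl(\Delta^2/\ln(1/\Delta)\bigr),
\]
which exceeds $f(c)$ for small $\Delta$.
\end{proof}

\begin{remark}
For the exponent $\kappa=1$ of \cite{AB20} there is a simple counterexample. Let $\lambda=1/2$, let $A$ be maximally entangled with its memory ($F=1-z^2$), and let $B$ be tracial ($F=1$). Then $\e^{s(C|M)}=2\e^{-2\phi(1/\sqrt2)}\approx1.15$, while the right side of \eqref{eq:bos} is $1.25$.
\end{remark}

\section{Technical results}\label{sec:tech}

\subsection{Beam splitters and Gaussian states with memory}

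\begin{lemma}\label{lem:class}
\begin{enumerate}
\item Every $F\in\F$ equals $F_\xi$ on $[0,1)$ for some $\xi\in\Xi$.
\item For every $\xi\in\Xi$ there are $F_k\in\F$ with $\fs(F_k)=\fs(F_\xi)$ and $F_k\to F_\xi$ pointwise on $[0,1)$.
\item If $\rho_{AM}$ is invertible, then $F_{A|M}\in\F$ and $F_{A|M}(1)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may assume that all $c_l$ are positive and that $y_1<\dots<y_m$. As a function of $u=z^{-2}$, $F=1-\sum_lc_l/(u-y_l^2)$ increases from $-\infty$ to $+\infty$ between consecutive poles. After the last pole it increases from $-\infty$ to $1$, and it is nonnegative at $u=1$. Its zeros $x_l^2$ thus satisfy $y_1<x_1<y_2<\dots<y_m<x_m\le1$, and
\begin{equation}\label{eq:prod}
F(z)=\prod_l\frac{1-z^2x_l^2}{1-z^2y_l^2}.
\end{equation}
This is $F_\xi$ for the indicator function $\xi$ of $\bigcup_l[y_l,x_l]$.

2. Conversely, for any such interlacing points the product \eqref{eq:prod} lies in $\F$, because its partial fraction coefficients
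\[
c_l=(x_l^2-y_l^2)\prod_{i\ne l}\frac{y_l^2-x_i^2}{y_l^2-y_i^2}
\]
are positive. So $F_\xi\in\F$ whenever $\xi$ is the indicator function of a finite union of intervals.

Given $\xi\in\Xi$, cut $[0,1]$ into $k$ equal cells. On each cell replace $\xi$ by the indicator function of a subinterval having the same integral against the finite measure $\artanh y\,\dd y$. By \eqref{eq:lin} the value of $\fs$ does not change. For fixed $z<1$, the function $y\mapsto2z^2y/((1-z^2y^2)\artanh y)$ extends continuously to $[0,1]$. This gives pointwise convergence as $k\to\infty$.

3. In $L^2(\mu)$ the function $t$ is orthogonal to the unit vector $1$. Let $T'$ be the compression to $1^\perp$ of multiplication by $t$, so that $\|T'\|<1$. The Schur complement formula gives, for $|z|\le1$,
\[
\Bigl(\int\frac{\dd\mu(t)}{1-zt}\Bigr)^{-1}=1-z^2\langle t,(1-zT')^{-1}t\rangle.
\]
The left side is even in $z$ and positive. Averaging over $\pm z$ replaces $(1-zT')^{-1}$ by $(1-z^2T'^2)^{-1}$. The spectral theorem for $T'$ then gives the form required in Definition \ref{def:F}.
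\end{proof}

\begin{lemma}\label{lem:gauss}
Let $F,F'\in\F$.
\begin{enumerate}
\item The Gaussian $F$--states of Definition \ref{def:F} exist, and they are invertible if $F(1)>0$. They satisfy $s(E|L)=\fs(F)$.
\item Let $EL$ and $E'L'$ be independent, in a Gaussian $F$--state and a Gaussian $F'$--state, and let $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$. Then $\alpha E+\beta E'$, with memory $LL'$, is in a Gaussian $(\alpha^2F+\beta^2F')$--state.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the covariance matrix prescribed for $\gamma_j$, and let $\Gamma_L$ be its memory block. Taking the Schur complement of that block gives
\[
\det(1-\ii z\Gamma)=F(z)\det(1-\ii z\Gamma_L),\qquad\det(1-\ii z\Gamma_L)=\prod_l(1-z^2y_l^2).
\]
Since $F>0$ on $[0,1)$, we get $\|\Gamma\|\le1$, with strict inequality if $F(1)>0$. By \eqref{eq:phi}, the value of $\tr(\rho\ln\rho)$ for $\gamma_j$ exceeds the value for its memory marginal by $-\frac12\int_0^1z^{-2}\ln F\,\dd z$. There are $2n$ factors, so $s(E|L)=\fs(F)$.

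For Part 2, Wick's rule is preserved by products, orthogonal changes of generators and restrictions. The new covariance matrix is that of the list formed by the pairs $(\alpha^2c_l,y_l)$ and $(\beta^2c'_l,y'_l)$.
\end{proof}

\begin{lemma}\label{lem:markov}
Suppose that $I(A:B|M)=0$ and that the state of $ABMELE'L'$ is the product of its marginals on $ABM$, $EL$ and $E'L'$. Then $I(\alpha A+\beta E:\alpha B+\beta E'\,|\,MLL')=0$ whenever $\alpha^2+\beta^2=1$.
\end{lemma}

\begin{proof}
Entropy is additive on products, so $I(AE:BE'|MLL')=I(A:B|M)=0$. Orthogonal changes of generators within $AE$ and within $BE'$ do not affect this quantity. By the chain rule and strong subadditivity (Appendix \ref{app}), discarding generators on either side cannot increase it or make it negative.
\end{proof}

\subsection{Fisher information and the Gaussian flow}

\begin{lemma}[Stam inequality with memory]\label{lem:stam}
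Let $\rho_{ABM}$ be invertible with $I(A:B|M)=0$. For $z\in[0,1]$ and real $\alpha,\beta$ with $\alpha\sqrt{\la}+\beta\sqrt{\lb}=1$,
\begin{equation}\label{eq:stam}
\J_z(C|M)\le\alpha^2\J_z(A|M)+\beta^2\J_z(B|M).
\end{equation}
Consequently, $F_{C|M}\ge\la F_{A|M}+\lb F_{B|M}$.
\end{lemma}

\begin{proof}
For a system $X$, let $\K_X$ be the odd part of $\Q_X$ with the inner product
\[
\langle Y,Z\rangle\doteq\tfrac12\tr\bigl(\rho\,\{Y^*,Z\}\bigr).
\]
Let $T_X\doteq\tanh(\frac12\ad\ln\rho_X)$, acting on $\K_X$. If $\rho_X=\sum_ap_aP_a$, then $T_X$ multiplies $P_aZP_b$ by $t_{ab}$. Hence $T_X$ is self--adjoint, $\|T_X\|<1$, and
\begin{equation}\label{eq:T}
\langle Y,T_XZ\rangle=\tfrac12\tr\bigl(\rho\,(ZY^*-Y^*Z)\bigr),\qquad Y,Z\in\K_X.
\end{equation}
The measure $\mu_j$ of Definition \ref{def:J} is the spectral measure of $T_{AM}$ at $R^A_j$. Write $T\doteq T_{ABM}$.

Fix $j$ and put $v\doteq\alpha R^A_j+\beta R^B_j$. Then $v-R^C_j$ is a multiple of $R^D_j$. This operator anticommutes with $\K_{CM}$, so it is orthogonal to $\K_{CM}$. By \eqref{eq:T}, the quadratic forms of $T_{CM}$ and $T$ agree on $\K_{CM}$. Therefore
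\begin{align}
\langle R^C_j,(1-zT_{CM})^{-1}R^C_j\rangle&=\max_{Z\in\K_{CM}}\bigl(2\,\mathrm{Re}\langle v,Z\rangle-\langle Z,(1-zT)Z\rangle\bigr)\nonumber\\
&\le\langle v,(1-zT)^{-1}v\rangle,\label{eq:var}
\end{align}
since the last expression is the maximum over all of $\K_{ABM}$.

By \eqref{eq:petz}, $\rho_{ABM}^{\ii t}=\rho_{AM}^{\ii t}\rho_M^{-\ii t}\rho_{BM}^{\ii t}$ for real $t$. The last two factors are even elements of $\Q_{BM}$, so they commute with $R^A_j$. Thus
\[
\rho_{ABM}^{\ii t}R^A_j\rho_{ABM}^{-\ii t}=\rho_{AM}^{\ii t}R^A_j\rho_{AM}^{-\ii t}.
\]
Differentiating at $t=0$ shows that all powers of $\ad\ln\rho_{ABM}$ and of $\ad\ln\rho_{AM}$ agree on $R^A_j$. By polynomial interpolation,
\[
(1-zT)^{-1}R^A_j=(1-zT_{AM})^{-1}R^A_j\in\K_{AM}.
\]
This vector anticommutes with $R^B_j$ and is therefore orthogonal to it. The same holds with $A$ and $B$ exchanged. So the cross terms in \eqref{eq:var} vanish, and averaging over $j$ gives \eqref{eq:stam}.

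For the last claim choose $\alpha=\sqrt{\la}F_{A|M}(z)/G$ and $\beta=\sqrt{\lb}F_{B|M}(z)/G$, where $G\doteq\la F_{A|M}(z)+\lb F_{B|M}(z)$. The right side of \eqref{eq:stam} is then $1/G$.
\end{proof}

\begin{lemma}[Regular states]\label{lem:reg}
Let $r\in(0,1)$.
\begin{enumerate}
\item If $\rho_{AM}$ is $r$--regular, then $\rho_{AM}\ge(1-r)^N\rho_M$ and $F_{A|M}(1)>1-r^2$.
\item A Gaussian $F$--state with $F(1)>1-r^2$ is $r$--regular.
\item If $AM$ and $EL$ are independent and $r$--regular, then $\alpha A+\beta E$ with memory $ML$ is $r$--regular, for $\alpha^2+\beta^2=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The operator inequality follows by expanding \eqref{eq:Pr} and keeping only the term $(1-r)^N\prod_j\E_j$. Next, $\rho_{AM}$ is the output for the input $\tilde\rho$, an independent tracial input $B$, and $\lambda=r^2$. For the tracial input $\mu=\delta_0$, so $F_{B|M}=1$. The function of the input $\tilde\rho$ is positive at $z=1$, and Lemma \ref{lem:stam} gives the claim.

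2. The list $(c_l/r^2,y_l)$ defines $\tilde F=1-(1-F)/r^2$, and $\tilde F(1)>0$. The corresponding state is invertible, and $\Pc_r^E$ maps it to the given one by Lemma \ref{lem:gauss}.

3. The map $\Pc^A_r\Pc^E_r$ commutes with orthogonal changes of the generators of $AE$. Products and marginals of invertible states are invertible.
\end{proof}

The memory grows along the flow. It is therefore essential that the error terms in the next lemma do not depend on its size.

\begin{lemma}[De Bruijn identity with memory]\label{lem:bruijn}
Let $\rho$ be an $r$--regular state of $AM$, and let $\sigma$ be an invertible state of an independent system $EL$, with $|E|=N$. Put $A_\theta\doteq\cos\theta\,A+\sin\theta\,E$. The following hold for $|\theta|\le\theta_0$, where $\theta_0>0$ and the implied constants depend only on $n$ and $r$.
\begin{enumerate}
\item $s(A_\theta|ML)=s(A|M)+O(|\theta|)$.
\item If $\sigma$ is a Gaussian $F$--state, then
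\[
s(A_\theta|ML)=s(A|M)+\theta^2\int_0^1\left(\frac{F(z)}{F_{A|M}(z)}-1\right)\frac{\dd z}{z^2}+O(|\theta|^3).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R_j=R^A_j$, $\J_z=\J_z(A|M)$ and $\Lambda\doteq\frac12\sum_jR_jE_j$. Then $\e^{-\theta\Lambda}R_j\e^{\theta\Lambda}=\cos\theta\,R_j+\sin\theta\,E_j$. After renaming generators, the state of $A_\theta ML$ is
\[
\omega_\theta\doteq\E_{AML}\bigl(\e^{\theta\Lambda}\rho\sigma\,\e^{-\theta\Lambda}\bigr).
\]
We have $\omega_0=\rho\sigma_L$, and the marginal of $\omega_\theta$ on $ML$ is $\chi\doteq\rho_M\sigma_L$ for every $\theta$. Thus, with $H(\theta)\doteq\tr(\omega_\theta\ln\omega_\theta)$,
\begin{equation}\label{eq:sH}
s(A_\theta|ML)-s(A|M)=-\frac{H(\theta)-H(0)}n.
\end{equation}

\emph{A uniform expansion.} Since $\rho\sigma\le4^N\chi$, we can write $\rho\sigma=\chi^{1/2}W\chi^{1/2}$ with $\|W\|\le4^N$. As $\chi$ commutes with $\Lambda$,
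\[
\omega_\theta=\chi^{1/2}W_\theta\,\chi^{1/2},\qquad W_\theta\doteq\E_{AML}\bigl(\e^{\theta\Lambda}W\e^{-\theta\Lambda}\bigr).
\]
The $k$th derivative of $W_\theta$ has norm at most $N^k4^N$. By Lemma \ref{lem:reg}, $(1-r)^N\chi\le\omega_0\le2^N\chi$. For self--adjoint $X$, write $X\prec c$ if $\pm X\le O(c)\,\omega_0$. Let $X_\theta\doteq\omega_\theta-\omega_0$, and let dots denote derivatives at $\theta=0$. Then
\[
\dot\omega\prec1,\qquad X_\theta\prec|\theta|,\qquad X_\theta-\theta\dot\omega\prec\theta^2,\qquad X_\theta-\theta\dot\omega-\tfrac12\theta^2\ddot\omega\prec|\theta|^3.
\]
By operator monotonicity of the logarithm,
\[
\Theta\doteq\ln\omega_0-\ln\chi=\ln\rho-\ln\rho_M
\]
has norm $O(1)$. Also $\tr X_\theta=\tr(X_\theta\ln\chi)=0$. So \eqref{eq:taylor} gives
\[
H(\theta)-H(0)=\tr(X_\theta\Theta)+\int_0^1(1-u)\|X_\theta\|^2_{\omega_0+uX_\theta}\,\dd u.
\]
For small $\theta$, \eqref{eq:comp} shows that $\|X_\theta\|^2_{\omega_0+uX_\theta}=(1+O(|\theta|))\|X_\theta\|^2_{\omega_0}$. Using \eqref{eq:order} for the remaining errors, we obtain
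\begin{equation}\label{eq:exp}
H(\theta)-H(0)=\theta\tr(\dot\omega\Theta)+\frac{\theta^2}2\Bigl(\tr(\ddot\omega\Theta)+\|\dot\omega\|^2_{\omega_0}\Bigr)+O(|\theta|^3),
\end{equation}
with coefficients of size $O(1)$. This proves Part 1.

\emph{The terms containing $\Theta$.} Now let $\sigma$ be a Gaussian $F$--state. Then $\sigma_E=1$, so the marginal of $\omega_\theta$ on $AM$ is $\Pc^A_{\cos\theta}\rho$. Since $\Theta\in\Q_{AM}$, this gives $\tr(\dot\omega\Theta)=0$ and
\[
\tr(\ddot\omega\Theta)=-\sum_j\tr\bigl((\rho-\E_j\rho)\ln\rho\bigr).
\]
By \eqref{eq:Ej} and symmetrization in $a,b$,
\[
\tr\bigl((\rho-\E_j\rho)\ln\rho\bigr)=\frac14\sum_{a,b}(p_a-p_b)\ln\frac{p_a}{p_b}\,\tr(P_aR_jP_bR_j)=\int t\artanh t\,\dd\mu_j(t).
\]
As $t\artanh t=\int_0^1t^2(1-z^2t^2)^{-1}\dd z$, we get
\begin{equation}\label{eq:first}
\tr(\ddot\omega\Theta)=-N\int_0^1(\J_z-1)\frac{\dd z}{z^2}.
\end{equation}

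\emph{The quadratic term.} Put $G_{jl}\doteq1+\ii y_lU_{jl}V_{jl}$. By Wick's rule,
\[
\gamma_j=\prod_lG_{jl}+E_jY_j,\qquad Y_j\doteq\ii\sum_l\sqrt{c_l}\,U_{jl}\prod_{l'\ne l}G_{jl'}.
\]
Since $E_jY_jE_j=-Y_j$, it follows that
\[
\dot\omega=\E_{AML}[\Lambda,\rho\sigma]=\sum_{j,l}\sqrt{c_l}\;\frac\ii2\{R_j,\rho\}U_{jl}\prod_{(j',l')\ne(j,l)}G_{j'l'}.
\]
Conjugation by $\ii U_{jl}V_{jl}$ fixes $\omega_0$ and changes the sign of the term $(j,l)$ only. So the terms are orthogonal for $\|\cdot\|_{\omega_0}$. By \eqref{eq:spec}, the factors $G_{j'l'}$, which also occur in $\omega_0$, drop out of the norm of each term.

It remains to compute the squared norm of $\frac\ii2\{R_j,\rho\}U_{jl}$ at the state $\rho G_{jl}$. Let $\Pi_\pm\doteq\frac12(1\pm\ii U_{jl}V_{jl})$ and $\bar p\doteq(p_a+p_b)/2$. The nonzero blocks connect $P_a\Pi_\pm$ with $P_b\Pi_\mp$, and each has squared trace weight $\frac12\bar p^{\,2}\tr(P_aR_jP_bR_j)$. The corresponding eigenvalues $p_a(1\pm y_l)$ and $p_b(1\mp y_l)$ differ by $2\bar p\,(t_{ab}\pm y_l)$. Their logarithms differ by $2(\artanh t_{ab}\pm\artanh y_l)$. By \eqref{eq:spec}, the squared norm is the $\mu_j$--integral of
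\[
\frac12\sum_\pm\frac{\artanh t\pm\artanh y_l}{t\pm y_l}=\frac{t\artanh t-y_l\artanh y_l}{t^2-y_l^2}=\int_0^1\frac{\dd z}{(1-z^2t^2)(1-z^2y_l^2)},
\]
where the quotients are extended by continuity. Summing over $j$ and $l$ with weights $c_l$,
\begin{equation}\label{eq:second}
\|\dot\omega\|^2_{\omega_0}=N\int_0^1\J_z\,(1-F(z))\frac{\dd z}{z^2}.
\end{equation}
Inserting \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:exp} gives
\[
H(\theta)-H(0)=n\theta^2\int_0^1\bigl(1-\J_zF(z)\bigr)\frac{\dd z}{z^2}+O(|\theta|^3).
\]
Part 2 follows from \eqref{eq:sH}.
\end{proof}

\begin{remark}\label{rem:AB}
Inequality \eqref{eq:stam} has the form of the Stam inequality in \cite[Lemma 5]{AB20}, but it concerns a different quantity. That lemma is stated for the entropy production rate, which by the computation of \eqref{eq:first} is $4N\int_0^1(\J_z-1)z^{-2}\dd z$ with $M$ empty. This rate tends to zero when $B$ tends to the tracial state, while the rate of $C$ need not. Taking $\alpha=0$ shows that the lemma cannot hold as stated.

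We use no result of \cite{AB20}, and its main theorem is nevertheless correct. For a Gaussian state, $\e^{S/n}$ is the geometric mean of $2\e^{-\phi(x)}$ over the eigenvalues $x$ of $\ii\Gamma$. The function $\e^{-\phi}$ is concave, because $\artanh^2x\le(1-x^2)^{-1}$. A symmetric concave function of the eigenvalues is a concave function of the Hermitian matrix \cite{Dav57}, and $\Gamma_C=\la\Gamma_A+\lb\Gamma_B$.
\end{remark}

\appendix
\section{Relative Entropy and Conditional Independence}\label{app}

\subsection*{Monotonicity and equality}

Let $D(\rho\Vert\sigma)\doteq\tr(\rho(\ln\rho-\ln\sigma))$ for invertible states $\rho,\sigma$. Let $\E$ be the trace--preserving conditional expectation onto a unital $^*$--subalgebra. Then $D(\E\rho\Vert\E\sigma)\le D(\rho\Vert\sigma)$. By Petz's theorem \cite{Pet86}, equality implies
\[
\rho^{\ii t}\sigma^{-\ii t}=(\E\rho)^{\ii t}(\E\sigma)^{-\ii t},\qquad t\in\R.
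\]
We apply this to $\E=\E_{AM}$, $\rho=\rho_{ABM}$ and $\sigma=\rho_{BM}$, for which $\E\sigma=\rho_M$ and
\[
I(A:B|M)=D(\rho_{ABM}\Vert\rho_{BM})-D(\rho_{AM}\Vert\rho_M).
\]
This gives strong subadditivity, $I(A:B|M)\ge0$, which extends to all states by continuity (see also \cite{AM03}). For invertible $\rho_{ABM}$ with $I(A:B|M)=0$ it gives
\begin{equation}\label{eq:petz}
\rho_{ABM}^{\ii t}\rho_{BM}^{-\ii t}=\rho_{AM}^{\ii t}\rho_M^{-\ii t},\qquad t\in\R.
\end{equation}

\subsection*{The Hessian of the entropy}

For $\omega>0$ and self--adjoint $X,Y$ put
\[
(X,Y)_\omega\doteq\int_0^\infty\tr\bigl(X(\omega+x)^{-1}Y(\omega+x)^{-1}\bigr)\dd x,\qquad\|X\|_\omega^2\doteq(X,X)_\omega.
\]
If $\omega=\sum_ap_aP_a$ with orthogonal projections $P_a$ summing to $1$, then
\begin{equation}\label{eq:spec}
\|X\|^2_\omega=\sum_{a,b}\frac{\ln p_a-\ln p_b}{p_a-p_b}\,\tr(P_aXP_bX),
\end{equation}
where the quotient is $1/p_a$ if $p_a=p_b$. This form is the Hessian of $\tr(\omega\ln\omega)$. Hence, if $\tr X=0$ and $\omega+X>0$,
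\begin{equation}\label{eq:taylor}
\tr\bigl((\omega+X)\ln(\omega+X)\bigr)=\tr(\omega\ln\omega)+\tr(X\ln\omega)+\int_0^1(1-u)\|X\|^2_{\omega+uX}\,\dd u.
\end{equation}
The inverse is operator decreasing and $\|X\|^2_{c\omega}=c^{-1}\|X\|^2_\omega$. Therefore
\begin{equation}\label{eq:comp}
\omega\le c\,\omega'\quad\Longrightarrow\quad\|X\|^2_{\omega'}\le c\,\|X\|^2_\omega.
\end{equation}
Finally, if $\tr\omega=1$, then
\begin{equation}\label{eq:order}
\pm X\le c\,\omega\quad\Longrightarrow\quad\tr|X|\le c\quad\text{and}\quad\|X\|_\omega\le c.
\end{equation}
The first bound follows from $2X=(c\omega+X)-(c\omega-X)$. For the second, $(\cdot,\cdot)_\omega$ is nonnegative on pairs of positive elements, so $0\le(c\omega+X,c\omega-X)_\omega=c^2-\|X\|_\omega^2$.

\end{document}
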